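# How Many Sample Averages are Necessary for Semiparametric Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration counts for semiparametric estimators usually treat the nuisance fit as free. We count every access to the data. One step reveals the sign of one adaptively chosen sample average, and the computation between steps is unrestricted. Suppose that the nuisance functions have known smoothness, corresponding to the estimation rate $n^{-r}$ with $1/4<r<1/2$. We prove three results. (a) In regular conditionally parametric models, a randomized $k$-step procedure is uniformly efficient as soon as $k/n^{(1-2r)/(1+2r)}\to\infty$. This threshold is polynomially smaller than the cost of describing the nuisance parameter to accuracy $n^{-1/4}$. (b) If the efficient score has a nonzero second order bias, the same condition is necessary for any procedure to be efficient uniformly over a Hölder neighborhood. For the Cox model under current status data with Lipschitz nuisance functions, the threshold is $n^{1/5}$. (c) For a least squares projection coefficient with infinitely many further regressors, whose covariance is well conditioned but unknown, the number of steps needed is $n^{(1-2r)/(4r)+o(1)}$. In that model the cost of an $n^{-1/4}$-accurate nuisance fit cannot be reduced by any power of $n$.

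## 1. Introduction

Consider a model with a Euclidean parameter $\theta$ and a functional nuisance parameter $\eta$ that can be estimated at rate $n^{-r}$, $r>1/4$. An efficient estimate of $\theta$ is usually computed by alternating two operations:

- fit $\eta$ at the current value of $\theta$;
- take a Newton step in $\theta$ on the resulting profile likelihood.

Cheng (2010) asked how many iterations efficient estimation really requires, and how the answer depends on $r$. He gave explicit numbers of Newton steps that suffice. Related upper bounds are due to Robinson (1988) and, for alternating maximization, to Andresen and Spokoiny (2016).

These results leave two parts of the question open. They concern particular algorithms, so they do not show that any amount of work is necessary. They also do not charge for the first operation, which is an optimization problem of growing dimension.

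The purpose of this paper is to determine the total cost, minimized over all algorithms that use the data through sample averages. Sieve likelihoods, their gradients and Hessians, and kernel sums are all such averages. We charge one step for each binary digit read from an average. For $1/4<r<1/2$ and known smoothness, the findings are as follows.

(a) In conditionally parametric models satisfying Conditions A1–A4 below, $k$ steps suffice for uniform efficiency whenever
$$k\big/n^{\frac{1-2r}{1+2r}}\longrightarrow\infty. \tag{1}$$

(b) Condition (1) is also necessary if the plug-in bias of the efficient score has a nonzero quadratic term (Conditions B1–B2). There is no logarithmic gap between (a) and (b).

(c) The rate $r$ alone does not determine the cost. For a least squares projection coefficient with infinitely many further regressors of unknown covariance, the necessary and sufficient number of steps is
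$$n^{\frac{1-2r}{4r}+o(1)}. \tag{2}$$
With polynomially fewer steps, even uniform root-$n$ consistency is impossible.

The exponent in (2) is the cost of writing down a nuisance estimate that meets the classical $n^{-1/4}$ requirement. Result (c) shows that this cost can be unavoidable although only one real number is wanted. Result (a) shows that it can be avoided when the nuisance parameter acts locally. The procedure in (a) fits $\eta$ coarsely everywhere and accurately on a few random cells.

Our cost model resembles the statistical query model of Kearns (1998), but the answers are computed exactly from the sample and there is no adversarial tolerance. Lower bounds of other kinds are known. Robins et al. (2009) give statistical limits under low smoothness, and Balakrishnan, Kennedy and Wasserman (2023) give limits when only the error of a nuisance estimate is known. In our setting efficient estimators exist, and the only obstacle is computing them. Memory bounds have been studied for nonparametric regression (Quan and Lin, 2022) and for distribution testing (Diakonikolas et al., 2019). Gopalan et al. (2025) study two-party estimation of expectations. We know of no earlier determination of the number of sample averages required for semiparametric efficiency.

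The proofs use several ideas from elsewhere. The algorithm in (a) applies multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) to the estimated efficient score. The proof of (b) is a reduction to the gap-Hamming problem (Chakrabarti and Regev, 2012), through an inequality of Hadar et al. (2019). The difficulty is that the model is not convex, so two parties with independent inputs cannot directly generate a sample from it. Lemma A.4 resolves this.

The proof of (c) uses a chain of random rotations. It is a multiparty version of the problem studied by Klartag and Regev (2011), and an analogue of the iterated Forrelation problem of Aaronson and Ambainis (2015). The comparison of Haar and Gaussian matrices in Lemma A.5 follows an idea of Ellis et al. (2024). Placing a matrix product inside a matrix inverse is a device used by Harrow, Hassidim and Lloyd (2009).

Section 2 defines the cost. Section 3 treats conditionally parametric models and gives examples. Section 4 treats regression with infinitely many regressors. The proofs are in the Appendix.

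## 2. Preliminary

The observations $X_1,\dots,X_n$ are i.i.d. with law $P$, and $\mathbb P_n$ is their empirical measure. The letters $c$ and $C$ in inequalities denote positive constants that may change from line to line.

A *comparison* is a bit of the form
$$1\Big\{\sum_{i=1}^n f_i(X_i)\ge0\Big\},$$
where the $f_i$ are arbitrary real measurable functions. A *$k$-step procedure* makes at most $k$ comparisons. Each is chosen as a function of the earlier answers and of a random seed independent of the data. The output $T_n$ is a function of the answers and the seed. No initial estimate is supplied.

Dependence of $f_i$ on $i$ permits sample splitting and mini-batches. Our lower bounds allow it, and our algorithms do not need it. Deciding which of two log-likelihood values is larger takes one comparison. Reading an average in $[-n^C,n^C]$ to accuracy $n^{-C}$ takes $O(\log n)$ comparisons by bisection. The exponents below are therefore unchanged if one counts averages read to polynomial precision. We do not measure arithmetic running time.

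Let $\widetilde\ell_0$ and $\widetilde I_0$ be the efficient score and information at $P$, and let $\theta_0=\theta(P)$. We call $T_n$ *efficient over a class* $\mathcal P$ if
$$\sqrt n\,(T_n-\theta_0)=\widetilde I_0^{-1}\sqrt n\,\mathbb P_n\widetilde\ell_0+o_P(1)\quad\text{uniformly in }P\in\mathcal P. \tag{3}$$

For functions on $[0,1]^q$, the norm $\|\cdot\|_{C^\alpha}$ bounds all derivatives of order less than $\alpha$, together with the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Put
$$\beta=\alpha/q,\qquad r=\frac{\beta}{2\beta+1}.$$
We assume $\beta>1/2$ throughout, which is equivalent to $r>1/4$. The exponents in (1) and (2) equal $1/(4\beta+1)$ and $1/(4\beta)$.

A Hölder ball contains $\exp(c\epsilon^{-1/\beta})$ functions that are $2\epsilon$-separated in $L_2$. For a fixed seed, a $k$-step procedure has at most $2^k$ outputs. Estimating $\eta$ with error below $\epsilon$, with probability at least $1/2$ throughout the ball, therefore requires $k\ge c\epsilon^{-1/\beta}-1$. At $\epsilon=n^{-1/4}$ this is of order $n^{1/(4\beta)}$.

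## 3. Conditionally Parametric Models

Let $X=(Y,W,Z)$ with $Z\in[0,1]^q$. Given $(W,Z)$, the response has log-likelihood $\ell(X;\xi)$ at
$$\xi=\xi_0(Z)=(\theta_0,\eta_0(Z)).$$
Here $\xi=(\theta,\lambda)$ ranges over a compact convex set $\Xi=\Theta\times\Lambda\subset\mathbb R^d\times\mathbb R$. The law of $(W,Z)$ is unknown. This is the class of Severini and Wong (1992).

Write $u=(u_\theta,u_\lambda)$ for the gradient of $\ell$ in $\xi$. Define
$$I(z)=E[uu'(X;\xi_0(z))\mid Z=z],\qquad h_0(z)=I_{\theta\lambda}(z)/I_{\lambda\lambda}(z),$$
$$\varphi(x;\theta,\lambda,h)=u_\theta(x;\theta,\lambda)-h\,u_\lambda(x;\theta,\lambda).$$
The efficient score is $\widetilde\ell_0(X)=\varphi(X;\theta_0,\eta_0(Z),h_0(Z))$.

### 3.1. A Sufficient Number of Steps

We assume the following conditions, with constants common to all $P\in\mathcal P$.

**A1.** The density of $Z$ lies in $[1/M,M]$. Every $\xi_0(z)$ is at distance at least $1/M$ from the boundary of $\Xi$.

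**A2.** The function $\ell$ is three times continuously differentiable in $\xi$. Its derivatives of orders one to three are bounded on $\Xi$ by $F(X)\ge1$, where $\sup_zE[F^m\mid Z=z]\le M_m<\infty$ for every $m$. At $\xi_0(z)$ we have $E[u\mid Z=z]=0$ and $E[\partial_\xi u\mid Z=z]=-I(z)$.

**A3.** For all $z$ and all $\xi\in\Xi$,
$$E[\ell(X;\xi_0(z))-\ell(X;\xi)\mid Z=z]\ge|\xi-\xi_0(z)|^2/M.$$

**A4.** $\|\eta_0\|_{C^\alpha}\le M$ and $\|h_0\|_{C^\alpha}\le M$.

The likelihood need not be concave, and the density of $Z$ need not be smooth.

At level $l$, divide $[0,1]^q$ into $D_l=2^{ql}$ dyadic cubes, called cells, and put $e_l=D_l^{-\beta}$. For a cell $Q$, write $1_Q=1\{Z\in Q\}$. Choose a top level $J$ with
$$D_J\asymp n^{b},\qquad \frac1{4\beta}<b<\frac1{2\beta+1}. \tag{4}$$

A *candidate* on a cell of level $l$ is a vector of polynomials of degree less than $\alpha$, written in coordinates rescaled to the cell. Its coefficients lie in $e_l\mathbb Z\cap[-C,C]$ for a fixed large $C$. A candidate for $\xi$ must take values in $\Xi$. The algorithm uses constants $l_0,K,K'$, which are specified in Lemma A.1, and a level $L$ between $l_0$ and $J$.

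*Multilevel Estimation Algorithm*

**I. Local fits.** On a cell $Q$ of level $l$, let $\widehat\xi_l=(\widehat\theta_l,\widehat\eta_l)$ maximize $\mathbb P_n[\ell(X;\xi(Z))1_Q]$ over candidates $\xi$. Then let $\widehat h_l$ minimize $\mathbb P_n[|\varphi(X;\widehat\xi_l(Z),h(Z))|^21_Q]$ over candidates $h$.

At level $l_0$, search all candidates. At higher levels, search only those within supremum distance $(1+2^\alpha)Ke_l$ of the fit on the parent cell. If there are none, use an arbitrary candidate. Ties are broken by a fixed rule.

This defines a fit on every cell. Compute all fits up to level $L$, and finer fits only when they are requested below.

**II. Initial estimate.** Compute the fit on the level $J$ cell containing the origin, and set $\widetilde\theta=\widehat\theta_J(0)$. Write
$$\varphi_l(x)=\varphi(x;\widetilde\theta,\widehat\eta_l(z),\widehat h_l(z)).$$

**III. Score and information.** Read $\mathbb P_n\varphi_L$ and $\mathbb P_n\varphi_L\varphi_L'$ to accuracy $1/n$, by bisection in $[-n,n]$.

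For each $l=L+1,\dots,J$, draw $m_l=\lceil D_L/(l-L)^3\rceil$ independent pairs $(Q,U)$. Here $Q$ is a uniform cell of level $l$, and $U$ is independent and uniform on $[-1,1]$. For each pair record, entry by entry,
$$K'e_l^2\,\operatorname{sgn}\big\{D_l\mathbb P_n[(\varphi_l-\varphi_{l-1})1_Q]-K'e_l^2U\big\},$$
$$K'e_l\,\operatorname{sgn}\big\{D_l\mathbb P_n[(\varphi_l\varphi_l'-\varphi_{l-1}\varphi_{l-1}')1_Q]-K'e_lU\big\}.$$
Average each kind of record within each level. Add these averages to the two readings at level $L$, and call the results $\widehat S$ and $\widehat I$.

**IV. Newton step.** Return $T_n=\widetilde\theta+\widehat I^{-1}\widehat S$, or $\widetilde\theta$ if $\widehat I$ is singular.

Each search in step I involves a bounded number of candidates, and hence a bounded number of comparisons. A pair drawn at level $l$ costs $O(l-L)$ comparisons. The total is at most $C(D_L+\log^2n)$. Given a budget $k$, we take the largest $L\le J$ for which this bound is at most $k$.

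**Theorem 1.** *Suppose that A1–A4 hold with known $\alpha$ and known constants, and that $\beta>1/2$. If $k/\log^2n\to\infty$, the algorithm is a $k$-step procedure for large $n$, and uniformly over $\mathcal P$,*
$$\sqrt n\,(T_n-\theta_0)=\widetilde I_0^{-1}\sqrt n\,\mathbb P_n\widetilde\ell_0+O_P\big(\sqrt n\,k^{-2\beta-1/2}\big)+o_P(1).$$
*In particular, $T_n$ is efficient over $\mathcal P$ if $k/n^{1/(4\beta+1)}\to\infty$.*

A fit with $k$ coefficients leaves a bias of order $k^{-2\beta}$. This bias is a sum of local contributions, and sampling them gains the further factor $k^{-1/2}$.

### 3.2. A Necessary Number of Steps

Now let $\ell(x;\theta,\lambda)=\log p(y\mid w;\theta,\lambda)$, where $p$ is a positive density with respect to a measure $\nu$. Fix an interior point $(\theta_0,\lambda_0)$ of $\Xi$ and a law $G$ for $W$.

**B1.** The derivatives of $\ell$ of orders one to three are continuous in $\xi$ and bounded on $\Xi$ by $F(y,w)\ge1$. For every $m$,
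$$\sup_\lambda\int F^m\,p(y\mid w;\theta_0,\lambda)\,d\nu\,dG<\infty.$$
The scores have mean zero given $W$. The information matrix under $G$ at $(\theta_0,\lambda_0)$ is nonsingular.

**B2.** Let $\widetilde\ell$ be the efficient score under $G$ at $(\theta_0,\lambda_0)$. There is a bounded function $v(w)$ with $\int v\,dG=0$ such that
$$\frac{d^2}{dt^2}\Big|_{t=0}\int\widetilde\ell(y,w)\,p(y\mid w;\theta_0,\lambda_0+t)\{1+tv(w)\}\,d\nu\,dG\ne0. \tag{5}$$

The integral in (5) is the bias of the efficient score when the nuisance parameters are wrong by $t$. Its first derivative at zero always vanishes. Condition B2 says that the quadratic term, which is responsible for the $n^{-1/4}$ requirement, is present.

For a continuous function $\eta_*$ and a small function $\zeta$, define a law $P_\zeta$ as follows. The variable $Z$ is uniform, $W$ has conditional law $\{1+\zeta(Z)v(w)\}G(dw)$, and the parameters are $\theta_0$ and $\eta_*+\zeta$. Put
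$$\mathcal K(\eta_*,\varrho)=\{P_\zeta:\|\zeta\|_{C^\alpha}\le\varrho\}.$$

**Theorem 2.** *Suppose that B1–B2 hold and $\beta>1/2$. There is $\delta>0$ with the following property. Let $\|\eta_*-\lambda_0\|_\infty\le\delta$ and $0<\varrho\le\delta$. If a sequence of $k_n$-step procedures is efficient over $\mathcal K(\eta_*,\varrho)$, then $k_n/n^{1/(4\beta+1)}\to\infty$.*

**Corollary 1.** *Let $\beta>1/2$. Suppose that $\mathcal P$ satisfies A1–A4 and contains a family $\mathcal K(\eta_*,\varrho)$ as in Theorem 2. Then a sequence of $k$-step procedures efficient over $\mathcal P$ exists if and only if (1) holds.*

*Example 1: Generalized Partly Linear Models*

Let the response density depend on the index $\theta'W+\eta(Z)$. Take the normal location family, the logistic family, or the Poisson or exponential family with logarithmic link. Let $\mathcal P$ consist of all laws for which $W$ lies in a fixed ball, $\operatorname{Var}(W\mid Z)\succeq M^{-1}\mathrm{Id}$, and A1 and A4 hold.

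Conditions A2 and B1 hold with $F=C(1+|y|)$, for any $G$ on the ball with nonsingular covariance. On compact sets the Kullback–Leibler divergence is at least a multiple of the squared difference of the indices. This gives A3, with a possibly larger constant.

Let $i(\cdot)>0$ be the Fisher information for the index, and let $h=I_{\theta\lambda}/I_{\lambda\lambda}$ under $G$. The left side of (5) is a term not involving $v$, plus
$$2\int(w-h)\,i(\theta_0'w+\lambda_0)\,v(w)\,dG(w).$$
The function $(w-h)i(\theta_0'w+\lambda_0)$ is bounded, has mean zero, and is not almost surely zero. Taking $v$ to be a suitable multiple of one of its coordinates gives B2.

Under $P_\zeta$, the value $h_0(z)$ is a smooth function of $(\eta_*(z),\zeta(z))$. Hence $\mathcal P$ contains $\mathcal K(\lambda_0,\varrho)$ when $M$ is large and $\varrho$ is small. Corollary 1 applies for all sufficiently large $M$.

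*Example 2: Cox Model under Current Status Data*

Let $Z$ be the examination time, with its range rescaled to $[0,1]$, and let $Y$ indicate failure before that time. Then
$$P(Y=1\mid W,Z)=1-\exp\{-e^{\theta'W+\eta(Z)}\},$$
where $\eta$ is the logarithm of the cumulative baseline hazard. Define $\mathcal P$ as in Example 1, with $\alpha=q=1$, and require in addition that $\eta$ have slope at least $1/M$.

The verification is the same, except that we take $\eta_*(z)=\lambda_0+\delta z$ and $\varrho\le\delta/2$ to preserve monotonicity. For large $M$, efficiency is therefore attainable exactly when $k/n^{1/5}\to\infty$.

Table 1 compares the threshold with the cost of fitting the nuisance parameter.

**Table 1.** *Orders of the number of steps*

| | $r=2/5$ | $r=1/3$ | $r=2/7$ | $r\downarrow1/4$ |
|---|---|---|---|---|
| Lower bound for estimating $\eta$ at rate $n^{-r}$ | $n^{1/5}$ | $n^{1/3}$ | $n^{3/7}$ | $n^{1/2}$ |
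| Lower bound for estimating $\eta$ at rate $n^{-1/4}$ | $n^{1/8}$ | $n^{1/4}$ | $n^{3/8}$ | $n^{1/2}$ |
| Threshold for efficiency in Corollary 1 | $n^{1/9}$ | $n^{1/5}$ | $n^{3/11}$ | $n^{1/3}$ |

## 4. Regression with Infinitely Many Regressors

In Section 3 the information operator for $\eta$ is multiplication by a function, so it can be inverted one cell at a time. We now consider a model in which it is a general unknown operator.

Let $X=(Y,V)$ with $V=(W,Z_1,Z_2,\dots)$, where $Y$ and $W$ are real. Fix $M\ge10$. Let $\mathcal R$ be the class of laws satisfying the following two conditions.

**R1.** $EY^4\le M$. For every finitely supported unit vector $t$, we have $E(t'V)^2\ge1/M$ and $E(t'V)^4\le M$.

Under R1 there are unique square summable least squares coefficients $(\theta_0,\eta_0)$ of $Y$ on $(W,Z)$, and $h_0$ of $W$ on $Z$.

**R2.** For every $m\ge1$, both $\sum_{i>m}\eta_{0i}^2$ and $\sum_{i>m}h_{0i}^2$ are at most $Mm^{-2\beta}$.

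Condition R2 gives the same approximation error as A4, and the same nuisance rate $r=\beta/(2\beta+1)$. The conditional mean of $Y$ is not assumed linear. Put
$$\widetilde W=W-h_0'Z,\qquad \varepsilon=Y-\theta_0W-\eta_0'Z.$$
In this section (3) is understood with $\widetilde I_0^{-1}\widetilde\ell_0=\widetilde W\varepsilon/E\widetilde W^2$. This is the usual efficient influence function of a least squares coefficient under an unrestricted law; compare Chamberlain (1987).

**Theorem 3.** *Let $\beta>1/2$.*

*(i) There is a procedure with $O(n^{1/(4\beta)}\log^3n)$ steps that is efficient over $\mathcal R$.*

*(ii) For every $\epsilon>0$ there is $c>0$ such that, for all $n,k\ge1$ and every $k$-step procedure,*
$$\sup_{P\in\mathcal R}P\big(|T_n-\theta(P)|\ge c\,k^{-2\beta-\epsilon}\big)\ge\frac13.$$

*Consequently, $n^{1/(4\beta)+o(1)}$ steps are necessary and sufficient, both for efficiency over $\mathcal R$ and for uniform root-$n$ consistency.*

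The procedure in (i) is gradient descent on a truncated regression. By (ii), no procedure improves its cost by a power of $n$. The gain of $k^{-1/2}$ in Theorem 1 is thus unavailable here, although the criterion is quadratic and its condition number is bounded.

## APPENDIX

### A.1. Useful Lemmas

Lemma A.1 is used for Theorem 1, Lemmas A.2–A.4 for Theorem 2, and Lemmas A.2, A.5 and A.6 for Theorem 3.

**Lemma A.1.** *Under A1–A4, the constants $l_0,K,K'$ can be chosen so that the following statements hold with probability tending to one, uniformly over $\mathcal P$.*

*(i) For $l_0\le l\le J$, both $\|\widehat\xi_l-\xi_0\|_\infty$ and $\|\widehat h_l-h_0\|_\infty$ are at most $Ke_l$.*

*(ii) For $l_0<l\le J$ and every cell $Q$ of level $l$,*
$$|D_l\mathbb P_n[(\varphi_l-\varphi_{l-1})1_Q]|\le K'e_l^2,\qquad |D_l\mathbb P_n[(\varphi_l\varphi_l'-\varphi_{l-1}\varphi_{l-1}')1_Q]|\le K'e_l.$$

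*(iii) $\mathbb P_n\varphi_J=\mathbb P_n\widetilde\ell_0-\widetilde I_0(\widetilde\theta-\theta_0)+o(n^{-1/2})$.*

**Proof.** By (4) and $\beta>1/2$, we can fix $\epsilon>0$ such that
$$n^\epsilon\sqrt{D_J/n}=o(e_J),\qquad n^\epsilon D_J^{1/2-\beta}\to0. \tag{A.1}$$
The first relation then holds uniformly at all lower levels.

Write $\gamma=(\theta,\lambda,h)$, and let $\gamma_0(z)$ be its true value. Consider the functions
$$f=\{g(X;\gamma_1(Z))-g(X;\gamma_2(Z))\}1_Q.$$
Here $Q$ has level $l\le J$, and $g$ is $\ell$ or an entry of $\varphi$ or $\varphi\varphi'$. Each component of $\gamma_1$ and $\gamma_2$ is the true function, a component of a candidate on $Q$ or its parent, or a possible value of $\widetilde\theta$. The number of these functions is polynomial in $n$.

Let $\|\cdot\|_Q$ be the supremum norm on $Q$. Then $|f|\le C\|\gamma_1-\gamma_2\|_QF^21_Q$. Since $D_l\le n$, Rosenthal's inequality gives
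$$E|(\mathbb P_n-P)f|^m\le C_m\|\gamma_1-\gamma_2\|_Q^m\,(nD_l)^{-m/2},\qquad m\ge2.$$
Take $m$ large and apply Markov's inequality and a union bound. With probability tending to one, all these functions satisfy
$$D_l|(\mathbb P_n-P)f|\le n^\epsilon\sqrt{D_l/n}\;\|\gamma_1-\gamma_2\|_Q. \tag{A.2}$$
We work on this event. For two candidates in the same search, the right side of (A.2) is $o(e_l^2)$.

(i) We use induction on $l$. On a cell $Q$, round the coefficients of the Taylor polynomials of $\xi_0$ and $h_0$. This gives $\xi^*$ and $h^*$ with errors at most $C_0e_l$. If $l_0$ is large, A1 shows that $\xi^*$ takes values in $\Xi$. If $K\ge C_0$, the induction hypothesis shows that both belong to the search sets.

Let $\|\cdot\|_{2,Q}$ be the $L_2$ norm for normalized Lebesgue measure on $Q$. By A1–A3, every candidate $\xi$ satisfies
$$c\|\xi-\xi_0\|_{2,Q}^2\le D_lP[\{\ell(X;\xi_0(Z))-\ell(X;\xi(Z))\}1_Q]\le C\|\xi-\xi_0\|_{2,Q}^2.$$
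Comparing $\widehat\xi_l$ with $\xi^*$ and using (A.2) gives $\|\widehat\xi_l-\xi^*\|_{2,Q}\le Ce_l$. All norms on polynomials of fixed degree are equivalent. Hence $\|\widehat\xi_l-\xi_0\|_Q\le K_1e_l$ for large $n$, where $K_1$ does not depend on $K$ or $l_0$.

Now hold the candidate $\widehat\xi_l$ fixed. The conditional second moment matrix of $u(X;\widehat\xi_l(z))$ is $I(z)+O(e_l)$, and A3 implies $I(z)\succeq(2/M)\mathrm{Id}$. For large $l_0$ it follows that
$$E[|\varphi(X;\widehat\xi_l(z),h)|^2\mid Z=z]=w(z)|h-h^\dagger(z)|^2+\text{a term free of }h,$$
with $c\le w(z)\le C$ and $h^\dagger=h_0+O(e_l)$. Comparing $\widehat h_l$ with $h^*$ in the same way gives $\|\widehat h_l-h_0\|_Q\le K_2e_l$, with $K_2$ independent of $K$. Take $K=\max(C_0,K_1,K_2)$.

(ii) By A2,
$$E[u(X;\xi)\mid Z=z]=-I(z)(\xi-\xi_0(z))+O(|\xi-\xi_0(z)|^2).$$
Since $I_{\theta\lambda}=h_0I_{\lambda\lambda}$, we obtain
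$$E[\varphi(X;\gamma)\mid Z=z]=-\widetilde I(z)(\theta-\theta_0)+O(|\gamma-\gamma_0(z)|^2), \tag{A.3}$$
where $\widetilde I=I_{\theta\theta}-h_0I_{\lambda\theta}$ and $E\widetilde I(Z)=\widetilde I_0$.

Both $\varphi_l$ and $\varphi_{l-1}$ use the same $\widetilde\theta$, and $|\widetilde\theta-\theta_0|\le Ke_J\le Ke_l$. Their difference therefore has conditional mean $O(e_l^2)$. The difference of their outer products is bounded by $Ce_lF^2$. Together with (A.2), these facts prove (ii).

(iii) Sum (A.2) over the cells of level $J$. By (A.1),
$$|(\mathbb P_n-P)(\varphi_J-\widetilde\ell_0)|\le Cn^\epsilon e_J\sqrt{D_J/n}=o(n^{-1/2}).$$
By (A.3), $P\varphi_J=-\widetilde I_0(\widetilde\theta-\theta_0)+O(e_J^2)$. Finally, $e_J^2=o(n^{-1/2})$ by (4). $\square$

In a *protocol*, several players take turns writing bits on a common board. Each bit depends on the board and on that player's input and private randomness. The final content of the board is the *transcript*. Given the inputs, the probability of a transcript is a product with one factor for each player. In particular, independent inputs remain independent conditionally on the board.

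**Lemma A.2.** *Let $N$ players hold inputs, and fix a product law for these inputs. Consider $k$ adaptively chosen questions of the form "is $s_1+\dots+s_N\ge0$?", where $s_i$ is a real function of input $i$. There is a protocol with at most $N2^{N+1}k$ bits that, on every input, either answers all questions correctly or reports failure. Under the given product law it fails with probability at most $1/k$.*

**Proof.** For the current question, let $m_i$ be a conditional median of $s_i$ given the board, computed under the product law. On boards of probability zero, choose $m_i$ arbitrarily.

If $\sum m_i\ge0$, each player announces whether $s_i\ge m_i$. Otherwise each announces whether $s_i\le m_i$. If all say yes, the answer is determined. If not, they repeat the round with the new conditional medians.

By conditional independence, each round settles the current question with probability at least $2^{-N}$. The total number of rounds is stochastically bounded by a sum of $k$ independent geometric variables. This sum has mean $2^Nk$ and variance at most $4^Nk$. Stop after $2^{N+1}k$ rounds and apply Chebyshev's inequality. $\square$

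We use the following result of Hadar et al. (2019, inequality (10) and Theorems 4–5). Suppose two players hold $a,b\in\{-1,1\}^m$, where the pairs $(a_i,b_i)$ are i.i.d. with mean zero and correlation $\rho$. Let $\Pi_\rho$ be the law of the transcript of a protocol with at most $B$ bits. Then
$$\mathrm{KL}(\Pi_\rho\,\|\,\Pi_0)\le\rho^2B. \tag{A.4}$$

**Lemma A.3.** *Let $m\to\infty$, and let $w_1,\dots,w_m$ be positive weights within a factor two of each other. Two players hold independent uniform vectors $a,b\in\{-1,1\}^m$. No protocol with at most $m/100$ bits produces $|w|^{-1}\sum_iw_ia_ib_i+o_P(1)$ as a function of its transcript.*

**Proof.** Suppose one does, and run it also with correlation $\rho=m^{-1/2}$. The likelihood ratio of the inputs has second moment $(1+\rho^2)^m\le e$. The approximation error is therefore $o_P(1)$ under the correlated law as well.

By the central limit theorem, the statistic is asymptotically standard normal under independence. Under the correlated law it is asymptotically normal with variance one and mean $\rho\sum w_i/|w|\ge1/2$. The two probabilities that the output exceeds $1/4$ thus eventually differ by more than $0.19$.

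On the other hand, (A.4) and Pinsker's inequality bound the total variation distance between the transcripts by $\sqrt{1/200}<0.08$. $\square$

**Lemma A.4.** *For $a,b\in\{-1,1\}$, let $p_{ab}$, $p^A_a$ and $p^B_b$ be positive probability densities. Put $\bar p_{ab}=(p^A_a+p^B_b)/2$ and $L_{ab}=\log(\bar p_{ab}/p_{ab})$. Suppose that*
$$N\int L_{ab}^2\,(p_{ab}+\bar p_{ab})\le\frac1{100}\qquad\text{for all }a,b.$$
*Draw independent uniform signs $a,b$, and then $N$ independent observations from $p_{ab}$. The observations can be randomly colored $A$ or $B$ so that the joint law $\mathbf P$ of signs, observations and colors satisfies*
$$\mathbf P\ge\pi_0\mathbf R,\qquad \pi_0=e^{-3}/8.$$
*Here $\mathbf R$ is a probability law with the following property. Given the colors, the signs are uniform, and $a$ together with the $A$-observations is independent of $b$ together with the $B$-observations.*

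**Proof.** Give an observation $x$ color $A$ with probability $p^A_a(x)/(2\bar p_{ab}(x))$. Let $\mathbf Q$ be the joint law obtained by the same coloring rule when the observations come from $\bar p_{ab}$. Under $\mathbf Q$ the colors are fair coins independent of the signs. Given colors and signs, the observations are independent with densities $p_a^A$ or $p_b^B$. Moreover,
$$d\mathbf P/d\mathbf Q=\exp\Big\{-\sum_iL_{ab}(X_i)\Big\}.$$

Write $\sum_iL_{ab}(X_i)=S_0+S_A+S_B$. Here $S_0$ is the conditional mean under $\mathbf Q$ given colors and signs, and $S_A,S_B$ are the centered sums over the two colors.

Since $t+e^{-t}-1\le t^2(1+e^{-t})/2$ and $\int e^{-L_{ab}}\bar p_{ab}=1$, we have
$$N\int L_{ab}\,\bar p_{ab}\le\frac N2\int L_{ab}^2(\bar p_{ab}+p_{ab})\le\frac1{200}.$$
For fixed signs, $S_0$ thus has mean at most $1/200$ and variance at most $1/100$. The event $E_0=\{\max_{a,b}S_0\le1\}$ depends only on the colors. By Chebyshev's inequality it has probability at least $1/2$.

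Given the colors and $a$, the law of the $A$-observations does not depend on $b$. For either value of $b$, the conditional variance of $S_A$ is at most $1/50$, because $p_a^A\le2\bar p_{ab}$. Hence $E_A=\{\max_bS_A\le1\}$ has conditional probability at least $1/2$. The same holds for $E_B=\{\max_aS_B\le1\}$, given the colors and $b$.

Define $\mathbf R$ as follows. Draw the colors conditionally on $E_0$, and draw independent uniform signs. Then draw the two groups of observations independently, from their laws under $\mathbf Q$ conditioned on $E_A$ and $E_B$ respectively. This law has the stated property, and
$$d\mathbf R/d\mathbf Q\le8\cdot1_{E_0\cap E_A\cap E_B}.$$
On the same event, $d\mathbf P/d\mathbf Q\ge e^{-3}$. $\square$

For $D\ge3$, let $\mathcal H_s$ be the space of spherical harmonics of degree $s$ on the unit sphere of $\mathbb R^D$. We use the following standard facts.

- The $\mathcal H_s$ are pairwise inequivalent, absolutely irreducible representations of $O(D)$, under the action $f\mapsto f\circ R^{-1}$.
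- Up to a constant factor in the norm, $\mathcal H_s$ is the space of traceless symmetric $s$-tensors, on which $R$ acts as $R^{\otimes s}$. The space of all symmetric $s$-tensors is isomorphic to $\mathcal H_s\oplus\mathcal H_{s-2}\oplus\cdots$.
- $\binom{D+s-2}{s}\le\dim\mathcal H_s\le D^s$.

All densities below are relative to the uniform probability measures.

**Lemma A.5.** *Let $B\ge1$ be an integer, and let $\psi\le e^B$ be a probability density on $O(D)$. Define $\mathcal Tf=\int\psi(R)\,f\circ R^{-1}\,dR$. For an absolute constant $C_*$ and all $s\ge1$,*
$$\|\mathcal T\|_{\mathcal H_s\to\mathcal H_s}\le(C_*B/D)^{\min(s,B)/2}.$$

**Proof.** Fix traceless symmetric $s$-tensors $f,g$ of unit norm, and put $\Phi(R)=\langle g,R^{\otimes s}f\rangle$. We must bound $\int\psi\Phi$.

Suppose first that $s>B$. Schur orthogonality gives $\|\Phi\|_2^2=1/\dim\mathcal H_s$. Also $\|\psi\|_2^2\le e^B$, and
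$$\dim\mathcal H_s\ge\binom{D+B-2}{B}\ge\Big(\frac{D-1}{B}\Big)^B.$$
The Cauchy–Schwarz inequality gives the claim.

Now let $s\le B$. Let $\Gamma$ be a $D\times D$ matrix of independent standard normal entries, with polar decomposition $\Gamma=RS$. Then $R$ is Haar distributed and independent of $S$, and the law of $S$ is invariant under orthogonal conjugation. By Schur's lemma, $E S^{\otimes s}$ acts on $\mathcal H_s$ as a scalar $\sigma_s$.

Take the complex unit vector $x=(1,\mathrm i,0,\dots,0)'/\sqrt2$. The tensor $x^{\otimes s}$ is traceless, so Jensen's inequality gives
$$\sigma_s=E(x^*Sx)^s\ge(E\operatorname{tr}S/D)^s\ge(c\sqrt D)^s.$$
For the last step, use $\|\Gamma\|_F^2\le\|\Gamma\|_{\rm op}\operatorname{tr}S$. By the Cauchy–Schwarz inequality this implies $E\operatorname{tr}S\ge(E\|\Gamma\|_F)^2/E\|\Gamma\|_{\rm op}\ge cD^{3/2}$.

It follows that
$$\Phi(R)=\sigma_s^{-1}E[\langle g,\Gamma^{\otimes s}f\rangle\mid R].$$
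By Wick's formula, $E\langle g,\Gamma^{\otimes s}f\rangle^2=s!$. Indeed, pairings within one copy vanish by tracelessness, and each of the $s!$ pairings between the two copies contributes one.

Gaussian hypercontractivity states that a polynomial of degree $s$ has $L_m$ norm at most $(m-1)^{s/2}$ times its $L_2$ norm, for $m\ge2$. Taking $m=2B/s$, we get
$$\|\Phi\|_m\le(c\sqrt D)^{-s}(2B/s)^{s/2}\sqrt{s!}\le(CB/D)^{s/2}.$$
By Hölder's inequality, $|\int\psi\Phi|\le\|\psi\|_\infty^{1/m}\|\Phi\|_m\le e^{s/2}\|\Phi\|_m$. $\square$

**Lemma A.6.** *Let $j\ge5$ and $D\ge3$. Let $j+2$ players hold, respectively, a unit vector $a\in\mathbb R^D$, matrices $R_1,\dots,R_j\in O(D)$, and a unit vector $b$. Under $H_0$ all inputs are independent and uniform. Under $H_1$ the same holds except that $b=R_j\cdots R_1a$. Suppose that a protocol uses at most $B_0$ bits, and that*
$$B:=\lceil B_0+\log D\rceil\le D^{1-4/j}/C_*.$$
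*Then the laws of its transcript under $H_0$ and $H_1$ are within total variation distance $4/D$.*

**Proof.** Transcripts with $H_0$-probability below $2^{-B_0}/D$ have total $H_0$-probability at most $1/D$. Fix any other transcript. Its conditional probability given the inputs is a product of $j+2$ functions with values in $[0,1]$, each with mean at least $e^{-B}$.

Normalize these functions to densities $f,\psi_1,\dots,\psi_j,g$, all bounded by $e^B$. Let $\mathcal T_i$ be the operator of Lemma A.5 for $\psi_i$. The ratio of the probabilities of the transcript under $H_1$ and $H_0$ is
$$\langle g,\mathcal T_j\cdots\mathcal T_1f\rangle=1+\sum_{s\ge1}\langle g_s,\mathcal T_j\cdots\mathcal T_1f_s\rangle,$$
where $f_s,g_s$ are the projections on $\mathcal H_s$.

The projection of a probability density is an average of reproducing kernels. Hence $\|f_s\|_2^2$ and $\|g_s\|_2^2$ are at most $\dim\mathcal H_s\le D^s$. The assumption on $B$ gives $(C_*B/D)^{j/2}\le D^{-2}$.

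By Lemma A.5, the terms with $s\le B$ sum in absolute value to at most $\sum_{s\ge1}D^{-s}\le2/D$. The remaining terms contribute at most
$$D^{-2B}\|f\|_2\|g\|_2\le(e/D^2)^B\le1/D.$$
The ratio is therefore at least $1-3/D$. Summing over transcripts proves the lemma. $\square$

### A.2. Proof of Theorem 1

Condition on the data, on the event of Lemma A.1. If $|t|\le A$ and $U$ is uniform on $[-1,1]$, then $E[A\operatorname{sgn}(t-AU)]=t$. By part (ii) of the lemma, the two records at level $l$ therefore have conditional means
$$\mathbb P_n(\varphi_l-\varphi_{l-1})\quad\text{and}\quad\mathbb P_n(\varphi_l\varphi_l'-\varphi_{l-1}\varphi_{l-1}').$$
These means telescope over $l$. Since $e_l$ decreases geometrically, the conditional variances of the entries of $\widehat S$ and $\widehat I$ are at most
$$C\sum_{l>L}\frac{e_l^4}{m_l}\le\frac{Ce_L^4}{D_L}\qquad\text{and}\qquad C\sum_{l>L}\frac{e_l^2}{m_l}\le\frac{Ce_L^2}{D_L}.$$

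If $L<J$, then $D_L\asymp k$. If $L=J$, there is no sampling error. The two averages at level $L$ are $O_P(1)$, so they lie in the bisection range with probability tending to one. In both cases,
$$\widehat S=\mathbb P_n\varphi_J+O_P(k^{-2\beta-1/2}+n^{-1}),\qquad \widehat I=\mathbb P_n\varphi_J\varphi_J'+O_P(k^{-\beta-1/2}+n^{-1}).$$

By Lemma A.1(i), $|\varphi_J\varphi_J'-\widetilde\ell_0\widetilde\ell_0'|\le Ce_JF^2$. Also $n^{-1/2}=o(e_J)$. Hence
$$\widehat I=\widetilde I_0+O_P(e_J+k^{-\beta-1/2}).$$
The eigenvalues of $\widetilde I_0$ are bounded below, by A3. Lemma A.1(iii) now gives
$$T_n-\theta_0=\widehat I^{-1}\mathbb P_n\widetilde\ell_0+(\mathrm{Id}-\widehat I^{-1}\widetilde I_0)(\widetilde\theta-\theta_0)+O_P(k^{-2\beta-1/2})+o_P(n^{-1/2}).$$

The second term is $O_P(e_J^2+e_Jk^{-\beta-1/2})=O_P(e_J^2+k^{-2\beta-1})$, and $e_J^2=o(n^{-1/2})$. In the first term, replacing $\widehat I$ by $\widetilde I_0$ costs $o_P(n^{-1/2})$. All bounds are uniform over $\mathcal P$. $\square$

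### A.3. Proof of Theorem 2

Suppose that $T_n$ is efficient and that $k_n\le C_0n^{1/(4\beta+1)}$ along a subsequence. We work along this subsequence and construct a protocol that contradicts Lemma A.3.

*Step 1: the prior.* Put
$$p_{z,t}(y,w)=p(y\mid w;\theta_0,\eta_*(z)+t)\{1+tv(w)\}.$$
Let $\widetilde\ell_*$ and $\widetilde I_*$ be the efficient score and information at $\zeta=0$. Choose a coordinate for which (5) holds, and let $S_*$ be that coordinate of $\widetilde\ell_*$, with its sign changed if the derivative is negative. Define
$$\mu(z,t)=\int S_*(y,w,z)\,p_{z,t}(y,w)\,d\nu\,dG.$$

Then $\mu(z,0)=0$. By B1, the derivative $\partial_t^2\mu$ exists and is a continuous function of $(\eta_*(z),t)$. Choose $\delta$ so small that, for all $z$ and $|t|\le\delta$:

- $\omega\le\partial_t^2\mu(z,t)\le2\omega$, for some $\omega>0$;
- $|tv|\le1/2$ and $\eta_*(z)+t\in\Lambda$;
- the information matrices are uniformly nonsingular.

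Let $A$ be a large constant. Let $D$ be the smallest $q$th power of an integer with $D\ge An^{1/(4\beta+1)}$, and divide $[0,1]^q$ into $D$ equal cubes. Fix a smooth nonzero function $\chi$ with $|\chi|\le1$ and compact support in $(0,1)^q$. Let $\chi_Q$ be its copy rescaled to the cube $Q$.

Draw independent uniform signs $a_Q,b_Q$, and set
$$\zeta=\tau\sum_Q(a_Q+b_Q)\chi_Q,\qquad\tau=c_1D^{-\beta}.$$
For a small $c_1$, independent of $A$, we have $\|\zeta\|_{C^\alpha}\le\varrho$. The sample is drawn from $P_\zeta$. Note that
$$\kappa^2:=n\tau^4/D\longrightarrow c_1^4A^{-(4\beta+1)}>0. \tag{A.5}$$

*Step 2: an efficient estimate determines an inner product.* Let $\widetilde\ell_\zeta$ and $\widetilde I_\zeta$ be the efficient score and information at $P_\zeta$. Uniformly in the signs, $|\widetilde\ell_\zeta-\widetilde\ell_*|\le o(1)F$ and $\widetilde I_\zeta\to\widetilde I_*$. Since $P_\zeta\widetilde\ell_\zeta=0$, Chebyshev's inequality and (3) give
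$$\widetilde I_*(T_n-\theta_0)=(\mathbb P_n-P_\zeta)\widetilde\ell_*+o_P(n^{-1/2}).$$

Append $O(\log n)$ comparisons to read $\mathbb P_nS_*$ to accuracy $1/n$. The answers and the seed then determine $P_\zeta S_*$ up to $o_P(n^{-1/2})$.

The contribution of a cube to $P_\zeta S_*$ depends only on its two signs. Therefore
$$P_\zeta S_*=\mu_0+\sum_Q\mu_Q(a_Q+b_Q)+\sum_Qw_Qa_Qb_Q, \tag{A.6}$$
with known coefficients satisfying $\sum_Q|\mu_Q|\le C$ and
$$w_Q=\frac14\int_Q\{\mu(z,2\tau\chi_Q(z))+\mu(z,-2\tau\chi_Q(z))\}\,dz.$$
By the choice of $\delta$,
$$\omega\|\chi\|_2^2\,\tau^2/D\le w_Q\le2\omega\|\chi\|_2^2\,\tau^2/D. \tag{A.7}$$

*Step 3: splitting the sample between two players.* Condition on which cube contains each $Z_i$. These labels are independent of the signs. With probability tending to one, each cube receives at most $2n/D$ observations. Given the labels, different cubes are independent.

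Fix a cube and its signs $a,b$. Put $t_A=2\tau a\chi_Q(z)$, $t_B=2\tau b\chi_Q(z)$ and $\bar t=(t_A+t_B)/2$. With $Z$ uniform on the cube, the true density is $p_{ab}=p_{z,\bar t}$. Take $p^A_a=p_{z,t_A}$ and $p^B_b=p_{z,t_B}$ in Lemma A.4. Writing $\ell_t=\log p_{z,t}$, we have
$$L_{ab}=\frac{\ell_{t_A}+\ell_{t_B}}2-\ell_{\bar t}+\log\cosh\frac{\ell_{t_A}-\ell_{t_B}}2.$$
Thus $|L_{ab}|\le C\tau^2F^2$. By B1, the quantity in the hypothesis of Lemma A.4 is at most $C\kappa^2$. By (A.5), this is below $1/100$ when $A$ and $n$ are large.

We may therefore generate each cube from its law $\mathbf R$ with probability $\pi_0$, and from a remainder law otherwise. Let $\mathcal S$ be the set of cubes of the first kind, and put $m=|\mathcal S|$. With probability tending to one, $m\ge\pi_0D/2$.

Make the following information public: the seed, the labels, the set $\mathcal S$, the colors in $\mathcal S$, and all signs and observations outside $\mathcal S$. Give the first player $(a_Q)_{Q\in\mathcal S}$ and the $A$-observations in those cubes. Give the second player $(b_Q)_{Q\in\mathcal S}$ and the $B$-observations.

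Conditionally on the public information, the two inputs are independent and the two sign vectors are uniform. Each player can generate the required observations from his or her own signs, using private randomness.

*Step 4: the protocol.* Each comparison asks for the sign of a public constant plus one term from each player. By Lemma A.2, the players can simulate all comparisons with $16k_n+O(\log n)$ bits and failure probability tending to zero. With $O(\log n)$ more bits, they announce their parts of the linear terms in (A.6) to accuracy $1/n$.

The transcript then determines $\sum_{Q\in\mathcal S}w_Qa_Qb_Q$ up to $o_P(n^{-1/2})$. By (A.7), on the event $m\ge\pi_0D/2$,
$$\Big(n\sum_{Q\in\mathcal S}w_Q^2\Big)^{1/2}\ge c\kappa,$$
which is bounded away from zero by (A.5). So the normalized inner product is determined up to $o_P(1)$.

By averaging, we can fix values of the public information for which $m\ge\pi_0D/2$ and the conditional error tends to zero in probability. Finally, choose $A$ so large that $16k_n+O(\log n)\le\pi_0D/200\le m/100$ for large $n$. This contradicts Lemma A.3. $\square$

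### A.4. Proof of Theorem 3

(i) Take $D=\lceil n^{1/(4\beta)}\log n\rceil$, so that $D=o(\sqrt n)$. Let $V_D=(W,Z_1,\dots,Z_D)'$. Let $\theta_D$ be the coefficient of $W$, and $\varepsilon_D$ the residual, in the population regression of $Y$ on $V_D$. Let $\widetilde W_D$ be the residual of $W$ on $Z_1,\dots,Z_D$.

By R1–R2, the coefficients of these two regressions are within $CD^{-\beta}$ of their limits in $\ell_2$. The same bound therefore holds for the residuals in $L_4$. The normal equations give
$$\theta_D-\theta_0=\frac{E\big[(\widetilde W_D-\widetilde W)\sum_{i>D}\eta_{0i}Z_i\big]}{E\widetilde W_D^2}=O(D^{-2\beta})=o(n^{-1/2}).$$

Put $H=EV_DV_D'$ and $\widehat H=\mathbb P_nV_DV_D'$, and let $t$ be the first column of $H^{-1}$. By R1, $\|\widehat H-H\|_F=O_P(D/\sqrt n)=o_P(1)$. The sample least squares coefficient $\widehat\theta_D$ satisfies
$$\widehat\theta_D-\theta_D=t'\mathbb P_nV_D\varepsilon_D-t'(\widehat H-H)\widehat H^{-1}\mathbb P_nV_D\varepsilon_D.$$

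Both $(\widehat H-H)t$ and $\mathbb P_nV_D\varepsilon_D$ have expected squared norm $O(D/n)$. The last term is therefore $O_P(D/n)=o_P(n^{-1/2})$. Also $t'V_D\varepsilon_D=\widetilde W_D\varepsilon_D/E\widetilde W_D^2$ has mean zero and converges in $L_2$ to $\widetilde W\varepsilon/E\widetilde W^2$. Hence $\widehat\theta_D$ satisfies (3), uniformly over $\mathcal R$.

With probability tending to one, the eigenvalues of $\widehat H$ lie in $[1/(2M),2M]$ and the least squares solution has bounded norm. Run gradient descent from zero on $\frac12\mathbb P_n(Y-\xi'V_D)^2$, with step size $1/(2M)$. Read each of the $D+1$ gradient coordinates to accuracy $n^{-2}$.

The exact update is a contraction with a fixed factor, so $O(\log n)$ updates give $\widehat\theta_D$ to accuracy $1/n$. The total cost is $O(D\log^2n)$.

(ii) Fix $j\ge5$ with $2\beta j/(j-4)\le2\beta+\epsilon$, and put $N=j+2$. It suffices to treat large $k$, since a procedure can be padded with unused comparisons. Set
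$$D=\lceil C_jk^{j/(j-4)}\rceil,\qquad\tau=\tfrac12(ND)^{-\beta}.$$
Choose $C_j$ so large that Lemma A.6 applies with $B_0=N2^{N+1}k$.

*The laws.* Divide the first $(j+1)D$ coordinates of $Z$ into blocks $Z^0,\dots,Z^j$ of length $D$. Given inputs $a,R_1,\dots,R_j,b$ as in Lemma A.6, define $N$ centered Gaussian laws for $X$. Each has identity covariance except for one off-diagonal block and its transpose:
$$P_0:\ E[Z^0W]=\tau a,\qquad P_i:\ E[Z^i(Z^{i-1})']=R_i/2\quad(1\le i\le j),\qquad P_{j+1}:\ E[Z^jY]=\tau b.$$
Let $P$ be their uniform mixture. Each component has covariance spectrum in $[1/2,3/2]$, so $P$ satisfies R1.

Let $\Sigma$ be the covariance of $(Z^0,\dots,Z^j)$ under $P$. Put $\bar R_i=R_i\cdots R_1$ and $\bar R_0=\mathrm{Id}$. Let $\Delta$ be the tridiagonal matrix indexed by $0,\dots,j$, with diagonal entries $1$ and adjacent entries $1/(2N)$. The blocks of $\Sigma$ and its inverse are
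$$\Sigma_{il}=\Delta_{il}\,\bar R_i\bar R_l',\qquad(\Sigma^{-1})_{il}=(\Delta^{-1})_{il}\,\bar R_i\bar R_l'.$$
The eigenvalues of $\Delta$ are at least $1-1/N$. By the cofactor formula,
$$(\Delta^{-1})_{j0}=(-2N)^{-j}/\det\Delta\ne0.$$

Since $E[WY]=0$, the normal equations give
$$\theta(P)=\vartheta\,b'R_j\cdots R_1a,\qquad\vartheta=-\frac{(\tau/N)^2(\Delta^{-1})_{j0}}{1-(\tau/N)^2(\Delta^{-1})_{00}}.$$
The number $\vartheta$ does not depend on the inputs, and
$$1\ge|\vartheta|\ge c_j\tau^2\ge c\,k^{-2\beta-\epsilon}.$$

On the first $(j+1)D$ coordinates we have $h_0=\Sigma^{-1}E[ZW]$ and $\eta_0=\Sigma^{-1}(E[ZY]-\theta(P)E[ZW])$. Both vectors vanish beyond these coordinates and have norm at most $2\tau/(N-1)\le\tau$. Thus R2 holds and $P\in\mathcal R$.

*The simulation.* Draw publicly the seed and the mixture component of each observation. Each player can generate the observations of one component from that player's input alone. Every comparison then asks for the sign of a sum with one term per player.

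Apply Lemma A.2 with the product law induced by $H_0$. By Lemma A.6, the transcript laws under $H_0$ and $H_1$ are within $4/D$. The simulation therefore fails with probability at most $1/k$ under $H_0$, and at most $1/k+4/D$ under $H_1$. It is correct whenever it does not fail. Consequently the laws of $T_n$ under $H_0$ and $H_1$ are within total variation distance $8/D+2/k$.

*Conclusion.* Under $H_1$ we have $\theta(P)=\vartheta$. Under $H_0$, the ratio $\theta(P)/\vartheta$ has mean zero and variance $1/D$. Hence $|\theta(P)|\le|\vartheta|/2$ with probability at least $1-4/D$.

Suppose that $P(|T_n-\theta(P)|\ge|\vartheta|/4)<1/3$ for every $P\in\mathcal R$. The event $\{|T_n-\vartheta|<|\vartheta|/4\}$ then has probability at least $2/3$ under $H_1$, and at most $1/3+4/D$ under $H_0$. For large $k$ this contradicts the total variation bound. $\square$
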